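# An Adaptive Top-r Approach with Linear Memory and Bounded Excess Delay for Monitoring Large-Scale Data Streams with Known Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online monitoring of $K$ independent data streams when an unknown set of $m$ streams changes simultaneously from a known density $f_0$ to a known density $f_1$. We first propose a top-r scheme that keeps two CUSUM statistics per stream and subtracts Benjamini–Hochberg critical values from the ordered local scores. Under a second moment condition, it is second-order optimal for every affected set. Next, under an exponential moment condition and for every average run length $\gamma$ with $\log\gamma\ge(\log K)^{2/3}$, we determine the minimax detection delay up to an additive constant that depends only on $f_0$ and $f_1$. An extension of our scheme attains this delay, up to such a constant, for all $m$ at once. It needs $O(K)$ memory and $O(K\log K)$ operations per time step. In contrast, the delay of the adaptive top-r scheme of Cao and Zhang can exceed the minimax delay by an unbounded factor.

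**Keywords:** CUSUM, false discovery rate, minimax delay, quickest change detection, second-order optimality

## 1 Introduction

In network security, manufacturing and video surveillance, many data streams are observed together, and a fault may affect any number of them. A monitoring procedure then faces two challenges: it must run in real time, and it must be efficient without knowing how many streams are affected.

The first challenge is usually met by combining local CUSUM statistics (Page, 1954). Examples are the "MAX" scheme (Tartakovsky et al., 2006), the "SUM" scheme (Mei, 2010), the "Top-r" scheme (Mei, 2011) and the "SUM-shrinkage" schemes (Liu et al., 2019). Cao and Zhang (2024) proposed to select $r$ by the Benjamini–Hochberg (BH) procedure. They bounded the expected number of selected streams, and left the false alarm rate and the worst-case delay open.

The strongest answers to the second challenge come from more expensive procedures. For fixed $K$, Fellouris and Sokolov (2016) proved that generalized likelihood ratio (GLR) and mixture rules are second-order optimal: their delay exceeds that of an oracle who knows the affected set by $O(1)$ as the average run length $\gamma$ grows. These rules use $2^K-1$ recursions or a stored window of past data. The "SUM" scheme is only first-order optimal; see the review of Halme and Koivunen (2026). Chen et al. (2026) describe matching the GLR rule at low cost as a central problem.

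For $K\to\infty$ and normal mean shifts, Chan (2017) and Huang (2023) found the leading behavior of the optimal delay. They attained it with window-limited rules related to that of Xie and Siegmund (2013). Chan's recursive version needs a burn-in period and a reference value tuned to the sparsity. Gong et al. (2024) treat shifts that grow with $K$, and Chen et al. (2022) obtain delay bounds up to constant factors with memory at least quadratic in $K$.

In this article, we show that for known $f_0$ and $f_1$, and under the conditions below, meeting both challenges costs only a bounded number of observations. We make three contributions.

First, two CUSUM statistics per stream suffice for second-order optimality whenever the log-likelihood ratio has a finite second moment. Together they bound the log-likelihood ratio of *every* candidate change time from above, while inflating its in-control exponential moment only by a constant factor.

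Second, under an exponential moment condition and for $\log\gamma\ge(\log K)^{2/3}$, we identify the minimax delay up to an additive constant that is uniform in $K$, $m$ and $\gamma$.

Third, under the same conditions, one procedure with $O(K)$ memory attains this delay up to a uniform constant, without knowing $m$. We are not aware of such a guarantee in the literature even for procedures with unlimited memory.

Section 2 gives the background. Section 3 presents the two-CUSUM procedure, Section 4 presents its extension and the main theorem, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 False discovery rate control

Given ordered p-values $p_{(1)}\le\dots\le p_{(K)}$, the BH procedure (Benjamini and Hochberg, 1995) compares $p_{(i)}$ with $\alpha i/K$. The $i$th comparison succeeds when the $i$th term of

$$\sum_{i=1}^r\Big[\log\frac1{p_{(i)}}-\log\frac K{\alpha i}\Big] \tag{1}$$

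is positive. Maximizing (1) over $r$ is thus a penalized form of BH selection. We borrow this view from the work of Abramovich et al. (2006) on sparse estimation.

### 2.2 Change-point detection of large-scale data streams

The observations $X_{k,n}$, $1\le k\le K$, $n\ge1$, are independent. Under $\mathbf P_\infty$ they all have density $f_0$. Under $\mathbf P_t^A$, those with $k\in A$ and $n>t$ have density $f_1$ instead. Write

$$Z_{k,n}=\log\frac{f_1(X_{k,n})}{f_0(X_{k,n})},\qquad S_k(t,n)=\sum_{t<i\le n}Z_{k,i}.$$

Let $\mathbf E_0$ and $\mathbf E_1$ refer to a single stream with density $f_0$ and $f_1$, respectively. Put

$$I=\mathbf E_1Z,\qquad \kappa(\lambda)=\log\mathbf E_1e^{\lambda Z},\qquad \rho=\int\sqrt{f_0f_1},\qquad \delta=-\log\rho .$$

We always assume (A1), and we say when (A2) is needed.

- **(A1)** The two distributions are distinct and mutually absolutely continuous, and $\mathbf E_1Z^2<\infty$.
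- **(A2)** $\kappa(\lambda)<\infty$ for some $\lambda>1$.

Condition (A2) covers all normal mean shifts, all changes of a Poisson rate, and all increases of an exponential rate. It covers a normal variance change only if the variance is multiplied by less than two.

For a possibly randomized stopping time $T$, the delays of Lorden (1971) and Pollak (1985) are

$$D_A(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathbf E_t^A[(T-t)^+\mid\mathcal F_t],\qquad \underline D_A(T)=\sup_{t\ge0}\mathbf E_t^A[T-t\mid T>t].$$

The minimax delay is

$$D^*(K,m,\gamma)=\inf_{T:\ \mathbf E_\infty T\ge\gamma}\ \max_{|A|=m}D_A(T),$$

and $\underline D^*\le D^*$ is defined in the same way from $\underline D_A$. The competing rules may know $m$ and use unlimited memory.

Unless stated otherwise, the positive constants $C,c$ and those implied by $O(\cdot)$ depend only on $f_0,f_1$. Costs count stored real numbers and elementary operations on them.

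The local CUSUM statistic is $W_{k,n}=(W_{k,n-1}+Z_{k,n})^+$, with $W_{k,0}=0$. It satisfies $\mathbf P_\infty(W_{k,n}\ge x)\le e^{-x}$. Cao and Zhang (2024) set $p_{k,n}=e^{-W_{k,n}}$ and let $R_n$ be the first $r$ with $p_{(r),n}\ge\alpha r/K$, or $K$ if there is none. Their rule $T_\alpha(b)$ stops when the sum of the $R_n$ largest CUSUM statistics reaches $b$.

**Proposition 1.** *Assume (A2) and fix $0<\alpha<1$. For all large $K$, every $b$ with $\mathbf E_\infty T_\alpha(b)\ge K$ gives*

$$\underline D_{\{1\}}(T_\alpha(b))\ge c\,(\log K)^2/\log\log K .$$

Theorem 1 below gives $D^*(K,1,K)\le 2I^{-1}\log K+C$, so the delay ratio is unbounded. The reason is that each false discovery adds about $\log K$ to the statistic. This suggests subtracting the critical values, as in (1).

## 3 The proposed top-r procedure with two CUSUM statistics per stream

A single CUSUM value does not say when the evidence began to accumulate, so it cannot fully exploit a common change time. We therefore run two recursions in each stream:

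$$V^{\pm}_{k,n}=(V^\pm_{k,n-1}+Z_{k,n}\pm\delta)^+,\qquad V^\pm_{k,0}=0 .$$

For a candidate change $\ell$ steps ago, define the local score

$$U_{k,n}(\ell)=\min\{V^+_{k,n}-\delta\ell,\ V^-_{k,n}+\delta\ell\},\qquad 1\le\ell\le n.$$

Since $V^\pm_{k,n}=\max_{0\le i\le n}\{S_k(n-i,n)\pm\delta i\}$, every sample path satisfies

$$U_{k,n}(\ell)\ge S_k(n-\ell,n). \tag{2}$$

Supporting lines of a cumulative sum path are familiar from the V-mask (Barnard, 1959) and from convex hull pruning (Romano et al., 2023). Pairs of CUSUM charts have been used to cover a range of shift sizes (Zhao et al., 2005). Here the pair serves to align the streams in time.

Let $\alpha_0=\frac12\tanh^2(\delta/4)$ and

$$c_i=\log\frac{K}{\alpha_0\,2^{\lfloor\log_2i\rfloor}},\qquad 1\le i\le K.$$

These are the critical values in (1), with $i$ rounded down to a power of two to speed up the computation. With $U_{[1],n}(\ell)\ge\dots\ge U_{[K],n}(\ell)$ the ordered scores, we raise an alarm at

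$$T_1(b)=\inf\Big\{n\ge1:\ \max_{1\le\ell\le n}\ \max_{1\le r\le K}\ \sum_{i=1}^r\big[U_{[i],n}(\ell)-c_i\big]\ge b\Big\}. \tag{3}$$

**Theorem 1.** *Assume (A1). Let $K\ge1$, $\gamma\ge1$ and $b=\log(6\gamma)$.*

*(a) $\mathbf P_\infty(T_1(b)\le n)\le ne^{-b}$ for all $n$, and $\mathbf E_\infty T_1(b)\ge\gamma$.*

*(b) For every set $A$ of size $m\ge1$,*

$$D_A(T_1(b))\le\frac1I\Big(\frac bm+\log\frac{2eK}{\alpha_0m}\Big)+\frac{\mathbf E_1Z^2}{I^2}\le\inf_{T:\ \mathbf E_\infty T\ge\gamma}\underline D_A(T)+\frac{\log(K/m)}I+C .$$

*(c) The decision at time $n$ can be computed from $n$ and the $2K$ numbers $V^\pm_{k,n}$, using $O(K\log K)$ operations and $O(K)$ memory.*

The infimum in (b) is over rules that know $A$. Hence $T_1$ is second-order optimal for every affected set in the sense of Fellouris and Sokolov (2016), while its cost is of the same order as that of sorting $K$ numbers.

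## 4 The proposed procedure for all sparsity levels

The bound for $T_1$ waits until the average affected stream has gathered evidence $\log(K/m)$. When $m$ is much larger than $\log\gamma$, the change can be detected earlier. To capture this, we add a component that looks only $O(\log K)$ steps back.

Let $w=\lceil3I^{-1}\log(2K)\rceil$, $J=2\lceil\log(2K)\rceil$ and $b=\log(6\gamma)$. Define

$$G_{k,n}(\ell)=\Big\lceil\max_{0\le i\le\ell}\{S_k(n-i,n)-\delta(\ell-i)\}\Big\rceil,\qquad \mu_\ell=\mathbf E_\infty e^{G_{1,\ell}(\ell)} .$$

The constants $\mu_1,\dots,\mu_w$ are computed before monitoring starts. Using a mixture score in the manner of Xie and Siegmund (2013), set

$$T_2=\inf\Big\{n\ge1:\ \max_{1\le\ell\le\min(n,w)}\ \max_{1\le j\le J}\ \sum_{k=1}^K\log\frac{1+e^{G_{k,n}(\ell)-j}}{1+\mu_\ell e^{-j}}\ge b+\log(wJ)\Big\}. \tag{4}$$

This rule does not need a full window of data. Let $d_{k,n}$ be the time elapsed since $V_k^+$ was last zero. If $\ell\ge d_{k,n}$, then $G_{k,n}(\ell)=\lceil V^+_{k,n}-\delta\ell\rceil$. So stream $k$ only has to keep its last $d_{k,n}$ increments. We cap the total storage by also raising an alarm at

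$$T_3=\inf\Big\{n\ge1:\ \frac\delta4\sum_{k=1}^Kd_{k,n}\ge b-K\log(1-e^{-\delta/4})\Big\}.$$

Our procedure is

$$\widehat T=\begin{cases}\min\{T_1(b),T_2,T_3\},&\log\gamma<K,\\ T_1(b),&\log\gamma\ge K.\end{cases}$$

To describe the optimal delay, let $S_{1,n},\dots,S_{m,n}$ be independent random walks started at zero, with increments distributed as $Z$ under $f_1$. Define

$$\tau=\inf\Big\{n\ge0:\ \sum_{k=1}^m\log\Big(1+\frac mKe^{S_{k,n}}\Big)\ge\log\gamma\Big\}.$$

**Theorem 2.** *Assume (A1) and (A2). The procedure $\widehat T$ satisfies $\mathbf E_\infty\widehat T\ge\gamma$. On every sample path it uses $O(K)$ memory and $O(K\log K)$ operations per time step. Moreover, there is $C=C(f_0,f_1)$ such that, whenever $1\le m\le K$ and $\log\gamma\ge(\log K)^{2/3}$,*

$$\mathbf E\tau-C\ \le\ \underline D^*(K,m,\gamma)\ \le\ D^*(K,m,\gamma)\ \le\ \max_{|A|=m}D_A(\widehat T)\ \le\ \mathbf E\tau+C. \tag{5}$$

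Thus knowing $m$ and storing all past data would save at most $2C$ observations in the worst case, however many streams there are. The restriction on $\gamma$ is mild. For the $67744$ pixels in the solar flare study of Cao and Zhang (2024), it holds once $\gamma\ge150$.

The next result evaluates (5) in three ranges.

**Corollary 1.** *Under the conditions of Theorem 2, the following hold for $D^*$, and equally for $\underline D^*$ and the delay of $\widehat T$.*

*(a) If $\log\gamma\ge m[\log(K/m)]^{7/12}$, then $D^*=\dfrac{\log\gamma}{mI}+\dfrac{\log(K/m)}I+O(1)$.*

*(b) If $m^2\ge K\log\gamma$, then $D^*=O(1)$.*

*(c) Let $K\to\infty$ with $m\asymp K^{1-\beta}$ and $\log\gamma\asymp K^\zeta$, where $0<\zeta<1$ and $(1-\zeta)/2<\beta<1-\zeta$. Let $h_*$ be the maximum of $\{\lambda\beta-(1-\beta-\zeta)\}/\kappa(\lambda)$ over $0<\lambda\le1$, attained at $\lambda_*$. Then*

$$D^*=h_*\log K+\mathbb 1(\lambda_*<1)\frac{\log\log K}{2\kappa(\lambda_*)}+O(1),$$

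*where the remainder may also depend on $\beta$, $\zeta$ and the constants in $\asymp$.*

For normal mean shifts, $h_*$ is the constant of Chan (2017), and $\lambda_*<1$ exactly when $\beta>3(1-\zeta)/4$.

## 5 Conclusion

For independent streams with known densities and a common change time, a BH-penalized top-r rule based on two CUSUM statistics per stream is second-order optimal under (A1). Under (A2) and $\log\gamma\ge(\log K)^{2/3}$, an extension with linear memory is within a constant of the minimax delay at every sparsity level.

The results are theoretical. We have not optimized the constants or run a numerical study, and the thresholds are conservative. Unknown post-change parameters, and the uniform bound (5) without (A2) or for smaller $\gamma$, are not covered.

## Appendix

Throughout, $L=\log\gamma$, $a=\log(K/m)$ and $u=L/m$.

We use the following facts about a weighted average $\bar S_n$ of the walks $S_{k,n}$, with fixed nonnegative weights. Its increments have mean $I$ and second moment at most $\mathbf E_1Z^2$. For $x\ge0$, let $\sigma(x)=\inf\{n\ge1:\bar S_n\ge x\}$. Lorden (1970) bounds the mean overshoot of a random walk with positive drift by the second moment of an increment divided by its mean. By Wald's identity,

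$$\mathbf E\sigma(x)\le x/I+\mathbf E_1Z^2/I^2. \tag{6}$$

If $n\ge1$ and $nI\ge3x/2$, then

$$\mathbf P(\bar S_n<x)\le C/n,\qquad \mathbf E(\sigma(x)-n)^+\le C. \tag{7}$$

The first bound is Chebyshev's inequality. For the second, apply (6) from time $n$ and use $(x-\bar S_n)^+\le(\bar S_n-nI)^2/(nI-x)$. The weights are equal unless specified.

### A.1 An information inequality

Let $\gamma\le\mathbf E_\infty T<\infty$. Finiteness is no restriction in lower bounds, because truncating $T$ at a large constant does not increase its delay. For a family $\mathcal P$ of $m$-element sets, define a probability law of $(t,A,X)$ by

$$\mathbf Q(t,A,dX)=\frac{\mathbb 1(T>t)\,\mathbf P_t^A(dX)}{|\mathcal P|\,\mathbf E_\infty T},\qquad t\ge0,\ A\in\mathcal P.$$

This weighting of change times is that of the generalized Bayes formulation (Pollak and Tartakovsky, 2009). Under $\mathbf Q$, the set $A$ is independent of $t$ and of the data up to $t$, and the later data follow the post-change model. With $\Delta=T-t$, we have $\mathbf E_Q\Delta\le\max_{A\in\mathcal P}\underline D_A(T)$. We may assume $\mathbf E_Q\Delta<\infty$.

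Put $\Lambda_A(t,n)=\exp\sum_{k\in A}S_k(t,n)$. For nonnegative $\mathcal F_T$-measurable $h(t,A)$, a change of measure gives

$$\mathbf E_Qh=\frac1{|\mathcal P|\,\mathbf E_\infty T}\,\mathbf E_\infty\sum_{t<T}\sum_{A\in\mathcal P}h(t,A)\Lambda_A(t,T). \tag{8}$$

For $0<\theta<1$, let $\rho_\theta=\mathbf E_0e^{\theta Z}<1$ and $H_{k,n}=\sum_{s=0}^ne^{\theta S_k(s,n)}$. Then $H_{k,n}=1+H_{k,n-1}e^{\theta Z_{k,n}}$, so

$$\mathbf E_\infty[H_{k,t};T>t]\le\mathbf P_\infty(T>t)+\rho_\theta\mathbf E_\infty[H_{k,t-1};T>t-1],$$

where the last term is absent for $t=0$. Summing over $t$ yields

$$\mathbf E_QH_{k,t}\le(1-\rho_\theta)^{-1}. \tag{9}$$

The following is a Fano-type inequality.

**Lemma 1.** *Under (A1), every $\mathcal F_T$-measurable set $\hat A$ satisfies*

$$mI\,\mathbf E_Q\Delta\ge L+\mathbf Q(\hat A=A)\log|\mathcal P|-C .$$

*Proof.* With $k=\min A$, define

$$q_1(A)=\tfrac12\mathbb 1(A=\hat A)+\frac1{2|\mathcal P|},\qquad q_2(t,A)=\frac{e^{S_k(t,T)}}{\sum_{s<T}e^{S_k(s,T)}} .$$

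Since $\sum_{t<T}\sum_Aq_1q_2\le1$, (8) gives $\mathbf E_Q[q_1q_2/\Lambda_A(t,T)]\le1/(\gamma|\mathcal P|)$. By Wald's identity and Jensen's inequality,

$$mI\,\mathbf E_Q\Delta=\mathbf E_Q\log\Lambda_A(t,T)\ge L+\log|\mathcal P|+\mathbf E_Q\log q_1+\mathbf E_Q\log q_2 .$$

Here $-\mathbf E_Q\log q_1\le\log2+\mathbf Q(\hat A\ne A)\log|\mathcal P|$. Taking $\theta=1/2$,

$$q_2^{-1/2}\le H_{k,t}+\sum_{n\ge1}e^{-S_k(t,t+n)/2}.$$

By (9) and $\mathbf E_1e^{-Z/2}=\rho$, the right side has mean at most $(1+\rho)/(1-\rho)$. Hence $-\mathbf E_Q\log q_2\le C$. □

### A.2 Proof of Theorem 1

**(a)** Fix $t\ge0$ and a stream, whose index we omit. For $0\le s\le v$, let

$$M^{s,v}_n=\prod_{s<i\le\min(v,n)}e^{Z_i/2+\delta}\prod_{v<i\le n}e^{Z_i}.$$

Each factor has mean one under $\mathbf P_\infty$. Therefore

$$M_n(t)=\sum_{0\le s\le v<\infty}e^{-\delta(|s-t|+|v-t|)/2}M_n^{s,v}$$

is a nonnegative martingale with mean at most $\coth^2(\delta/4)=1/(2\alpha_0)$. We claim that

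$$e^{U_n(n-t)}\le M_n(t)\qquad\text{for all }n>t. \tag{10}$$

By the maximum representation of $V_n^\pm$, there are $s,v\in\{0,\dots,n\}$ with

$$U_n(n-t)=\min\{S(s,n)+\delta(t-s),\ S(v,n)+\delta(v-t)\}.$$

If $s\ge t$, the first entry is the logarithm of the $(s,s)$ term of $M_n(t)$. If $v\le t$, the second entry is the logarithm of the $(v,v)$ term. Otherwise $s<t<v$, and the average of the two entries is

$$\tfrac12S(s,v)+S(v,n)+\tfrac\delta2(v-s)=\log M_n^{s,v}-\tfrac\delta2(v-s),$$

which is the logarithm of the $(s,v)$ term. This proves (10).

Let $\pi_r=\exp(-\sum_{i\le r}c_i)\le\alpha_0^rr!/K^r$. By independence, $\sum_{A\ne\emptyset}\pi_{|A|}\prod_{k\in A}M_{k,n}(t)$ is a nonnegative martingale with mean at most $\sum_{r\ge1}2^{-r}=1$. By (10), an alarm by time $n$ forces this martingale to reach $e^b$ for some $t<n$. The maximal inequality gives $\mathbf P_\infty(T_1\le n)\le ne^{-b}$. Finally, for any stopping time $T$,

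$$\mathbf P_\infty(T\le n)\le\frac n{2\gamma}\ \text{ for all }n\quad\Longrightarrow\quad\mathbf E_\infty T\ge\sum_{n\ge0}\Big(1-\frac n{2\gamma}\Big)^+\ge\gamma. \tag{11}$$

**(b)** We have $c_i\le\log\{2K/(\alpha_0i)\}$ and $m!\ge(m/e)^m$. Taking $\ell=n-t$ and $r=m$ in (3) and using (2) gives, for every history,

$$T_1-t\le\sigma(x_1),\qquad x_1=b/m+a+\log(2e/\alpha_0), \tag{12}$$

where $\sigma$ is built from the walks $S_k(t,t+n)$, $k\in A$. Now (6) gives the first inequality. Lemma 1 with $\mathcal P=\{A\}$ shows that $\underline D_A(T)\ge u/I-C$ whenever $\mathbf E_\infty T\ge\gamma$. This gives the second.

**(c)** The function $r\mapsto\sum_{i\le r}c_i$ on $\{0,\dots,K\}$ is concave and piecewise linear, with slopes $a_j=\log\{K/(\alpha_02^j)\}$, $0\le j\le\log_2K$. So it equals $\min_j(ra_j+e_j)$ for fixed numbers $e_j$. Allowing $r=0$ in (3) does not change $T_1$, and the maximum over $r$ then equals

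$$\max_j\Big\{\sum_k(U_{k,n}(\ell)-a_j)^+-e_j\Big\}.$$

As a function of real $\ell$, each nonzero summand is piecewise linear with breakpoints

$$(a_j-V^-_{k,n})/\delta,\qquad(V^+_{k,n}-V^-_{k,n})/(2\delta),\qquad(V^+_{k,n}-a_j)/\delta .$$

The order within each of these three lists does not depend on $j$, so we sort them once. For each $j$, merging the lists and sweeping through them finds the maximum over integers $\ell\in[1,n]$ in $O(K)$ operations. □

### A.3 Three lemmas on the passage time

Let $g(z)=\log(1+e^z)$, and write $S_n=S_{1,n}$. Define

$$Y_n(x)=\sum_{k=1}^mg(S_{k,n}-x),\quad N_n(x)=\sum_{k=1}^mg'(S_{k,n}-x),\quad \tau(x,y)=\inf\{n\ge0:Y_n(x)\ge y\}.$$

Then $\tau=\tau(a,L)$. Since $g(z)\ge z$, for $y\le L$ we have

$$\tau(a,y)\le\sigma(a+u),\qquad\text{and hence}\qquad\mathbf E\tau(a,y)\le(a+u)/I+C. \tag{13}$$

**Lemma 2.** *Let $z,r\ge0$, let $\ell_0\ge1$ be an integer, and put $\tau'=\inf\{n\ge\ell_0:Y_n(x+z)\ge y+r\}$. With $N=N_{\tau(x,y)}(x)$,*

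$$\mathbf E\tau'\le\mathbf E\tau(x,y)+C\ell_0\{1+z+\mathbf E(r/N)\}.$$

*Proof.* Condition on the walks up to $s=\tau(x,y)$. Let $\bar S_i$ be the average of $S_{k,s+i}-S_{k,s}$ with weights $g'(S_{k,s}-x)/N$. Convexity gives

$$Y_{s+i}(x+z)\ge y+N(\bar S_i-z).$$

Wait for $\ell_0$ successive rises of $\bar S$, each of size at least $z+r/N$ and taking at least one step. By then $\tau'$ has occurred. Apply (6) to each rise. □

The next lemma says that, unless $m$ is small, many streams contribute at the time of crossing.

**Lemma 3.** *Assume (A2). If $L$ is large enough, $a\le L^{3/2}$, $m\ge L^{1/8}$ and $L/2\le y\le L$, then $\mathbf E[1/N_{\tau(a,y)}(a)]\le CL^{-1/16}$.*

*Proof.* Omit the argument $a$ from $Y_n$ and $N_n$, and put $r=L^{1/16}$. We have

$$e^{-Y_n}=\prod_k\{1-g'(S_{k,n}-a)\}\ge1-N_n,$$

so $N_{\tau(a,y)}\ge1/2$. By (13), $\mathbf P(\tau(a,y)>L^2)\le CL^{-1/2}$. By a union bound over $n\le L^2$, it suffices to prove that, for every $n$,

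$$\mathbf P(Y_n\ge y,\ N_n<r)\le Ce^{-r/4}. \tag{14}$$

If $\mathbf EN_n\ge2r$, this is the Chernoff bound for independent variables in $[0,1]$.

Suppose $\mathbf EN_n<2r$. The central limit theorem gives $\inf_n\mathbf Eg'(S_n-nI)>0$. Since $m\ge r^2$, it follows that $nI<a$ for large $L$. Put $s=L^{3/4}$, so that $n\le s^2/I$. As $\kappa'(0)=I$ and $\kappa''$ is bounded on $[0,1]$, there is a constant $B$ with

$$n\kappa'(1/s)\le a+Bs,\qquad n\max_{[0,1]}\kappa''\le B^2s^2/2 .$$

Let $\lambda$ be the largest number in $[1/s,1]$ with $n\kappa'(\lambda)\le a+Bs$. Tilt each increment by $e^{\lambda Z-\kappa(\lambda)}$. By Chebyshev's inequality, with tilted probability at least $1/2$, the variable $z=S_n-a$ satisfies $z\le2Bs$, and also $z\ge0$ if $\lambda<1$. In both cases $e^{-\lambda z}g'(z)\ge\frac12e^{-2\lambda Bs}$. Consequently,

$$2r>\mathbf EN_n\ge\tfrac m4e^{n\kappa(\lambda)-\lambda a-2\lambda Bs}.$$

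With $z_0=L/(5r)$, the Chernoff bound now gives

$$m\,\mathbf P(S_n\ge a+z_0)\le me^{n\kappa(\lambda)-\lambda(a+z_0)}\le8re^{-\lambda(z_0-2Bs)}\le8re^{-r^3/10}.$$

Since $g(z)\le2g'(z)(1+z^+)$, the event in (14) forces $S_{k,n}-a\ge L/(4r)-1\ge z_0$ for some $k$. This proves (14). □

**Lemma 4.** *Assume (A2). If $u\ge a^{7/12}$, then $\mathbf E\tau\ge(a+u)/I-C$.*

*Proof.* We may assume that $u$ is large, since otherwise $a+u$ is bounded. The identity $g(z)=z+g(-z)$, symmetry and Wald's identity give

$$I\,\mathbf E\tau\ge a+u-1-\mathbf E(a-S_\tau)^+ .$$

With $n_0=\lfloor(a+u/2)/I\rfloor\le Cu^{12/7}$,

$$(a-S_\tau)^+\le a\mathbb 1(\tau\le n_0)+(a-S_{n_0})^++\sup_{n\ge0}(-S_n)+\sup_{n\ge n_0}(S_{n_0}-S_n).$$

Both suprema have mean at most one, because $e^{-S_n}$ is a mean-one martingale. The moment bound $\mathbf E|S_{n_0}-n_0I|^{14}\le Cn_0^7\le Cu^{12}$ gives

$$\mathbf E(|S_{n_0}-n_0I|-u/4)^+\le C/u .$$

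This bounds both $\mathbf E(a-S_{n_0})^+$ and $\mathbf E(S_{n_0}-a-3u/4)^+$.

If $\tau\le n_0$, the submartingale $m^{-1}\sum_k(S_{k,n}-a-3u/4)^+$ reaches $u/4-1$ by time $n_0$. By Doob's inequality, $a\,\mathbf P(\tau\le n_0)\le Ca/u^2\le C$. □

### A.4 Proof of Theorem 2

**False alarms.** Under $\mathbf P_\infty$, the exponential of each sum in (4) has mean one. A union bound gives $\mathbf P_\infty(T_2\le n)\le ne^{-b}$. Also,

$$\mathbf P_\infty(d_{k,n}=i)\le\mathbf P_\infty\{S_k(n-i,n)+\delta i\ge0\}\le\rho^ie^{\delta i/2}=e^{-\delta i/2}.$$

Thus $\mathbf E_\infty e^{\delta d_{k,n}/4}\le(1-e^{-\delta/4})^{-1}$, and Markov's inequality gives $\mathbf P_\infty(T_3\le n)\le ne^{-b}$. Theorem 1(a) and (11) now give $\mathbf E_\infty\widehat T\ge\gamma$.

**Cost.** By Theorem 1(c), only the case $L<K$ remains. Then $b\le CK$, so at most $CK$ increments are stored up to time $T_3$. Running through $\ell=1,\dots,w$ computes all $G_{k,n}(\ell)$ in $O(Kw)$ operations, keeping one running sum and one running maximum per stream.

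We check $T_1$ first. If it has not stopped, then $\sum_kU_{k,n}(\ell)^+\le b+\sum_{i\le K}c_i\le CK$. Moreover, $-\delta w\le G_{k,n}(\ell)\le U_{k,n}(\ell)+1$. For each $\ell$, the integers $G_{k,n}(\ell)$ therefore lie in a range of length $O(K)$ and take $O(\sqrt K)$ distinct values. Their histogram gives all $J$ sums in (4) in $O(K+J\sqrt K)=O(K)$ operations.

**Upper bound in (5).** If $u\ge a^{7/12}$, apply Theorem 1(b) and Lemma 4.

Suppose $u<a^{7/12}$. Then $L<Ke^{-a}a^{7/12}<K$, so $T_2$ is in use. Also $m\ge L^{1/8}$, since $a\le L^{3/2}$. If $K$ is bounded, so is the delay, by (12). We may therefore assume that $K$, and hence $L$, is large.

Fix $t$ and $A$, condition on $\mathcal F_t$, and identify the walks $S_{k,n}$ with $S_k(t,t+n)$, $k\in A$. Let $j=\lceil a\rceil+j_0$ for a positive integer constant $j_0$ chosen below, and put $p=e^{-j}\le e^{-j_0}m/K$. For large $K$ we have $j\le J$.

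Let $\Gamma_n$ be the sum in (4) at time $t+n$, with $\ell=n$ and this $j$. It depends only on data after $t$. Let $\Xi_n$ be the part of $\Gamma_n$ coming from unaffected streams. For $k\in A$ we have $G_{k,t+n}(n)\ge S_{k,n}$. Together with $g(z)\ge g(z-1)+g'(z)/e$, this gives

$$\Gamma_n\ge Y_n(j+1)+N_n(j)/e-mp\mu_n+\Xi_n. \tag{15}$$

We show that $N_n(j)/e$ pays for the last two terms. Let $\varphi(z)=z^2/(1+z)$ and

$$\eta_n=\mathbf E_1g'(S_n-j)=p^{-1}\mathbf E_0\varphi(pe^{S_n}),$$

where $S_n$ under $\mathbf E_0$ is the log-likelihood ratio walk of an unaffected stream. Since $\varphi$ is convex, $\eta_n$ is nondecreasing in $n$.

Write $G=G_{k,t+n}(n)$ for an unaffected stream. We have $\varphi(ez)\le e^2\varphi(z)$, and $\varphi(xz)\le x\varphi(z)$ for $0\le x\le1$. Bounding the maximum in the definition of $G$ by a sum gives

$$\mu_n\le\frac e{1-e^{-\delta}},\qquad \mathbf E\varphi(pe^G)\le e^2\sum_{i=0}^ne^{-\delta(n-i)}p\eta_i\le Cp\eta_n .$$

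The identity $(1+z)^{-1}=1-z+\varphi(z)$ then yields

$$\mathbf Ee^{-\Xi_n}=\big[(1+p\mu_n)\{1-p\mu_n+\mathbf E\varphi(pe^G)\}\big]^{K-m}\le\exp(Ce^{-j_0}m\eta_n).$$

Since $S_n\to\infty$ under $f_1$, there is $\ell_0$, depending only on $j_0,f_0,f_1$, such that

$$\eta_n/p\ge\mathbf E_1\big[(e^{-j_0}+e^{-S_{\ell_0}})^{-1}\big]\ge e^{j_0}/2\qquad\text{for }n\ge\ell_0 .$$

For such $n$, we get $mp\mu_n\le Ce^{-j_0}m\eta_n$. Finally, $0\le g'\le1$ and $1-e^{-1/e}>0.3$ imply $\mathbf Ee^{-N_n(j)/e}\le e^{-0.3m\eta_n}$.

The constants $C$ in these bounds do not depend on $j_0$. For a large enough $j_0$, (15) and independence of the streams therefore give

$$\mathbf E\exp\{Y_n(j+1)-\Gamma_n\}\le1,\qquad\ell_0\le n\le w .$$

With probability at least $1-1/w$, then, $\Gamma_n\ge Y_n(j+1)-2\log w$ for all these $n$.

Put $r=\log(6w^3J)\le C\log L$ and $\tau'=\inf\{n\ge\ell_0:Y_n(j+1)\ge L+r\}$. Lemmas 2 and 3 give $\mathbf E\tau'\le\mathbf E\tau+C$.

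For large $K$, we have $w\ge\ell_0$, and both $j+1+u+r$ and $x_1$ are at most $2\log K$. By (7), $\mathbf P(\tau'>w)\le C/w$. Thus $T_2-t\le\tau'$ outside an event of probability at most $C/w$. On that event we use (12). By (7) again,

$$\mathbf E_t^A[(\widehat T-t)^+\mid\mathcal F_t]\le\mathbf E\tau'+w\cdot\frac Cw+\mathbf E(\sigma(x_1)-w)^+\le\mathbf E\tau+C .$$

**Lower bound in (5).** If $L$ is bounded, so are $K$ and $\mathbf E\tau$. Assume that $L$ is large. Take any $T$ with $\gamma\le\mathbf E_\infty T<\infty$, and define $\mathbf Q$ from the family $\mathcal P$ of all $m$-element sets. We show that $\mathbf E_Q\Delta\ge\mathbf E\tau-C$.

We may suppose $\mathbf E_Q\Delta\le\mathbf E\tau\le CL^{3/2}$. With $n_1=\lceil L^3\rceil$, this gives

$$\mathbf Q(\Delta>n_1)\le CL^{-3/2}. \tag{16}$$

Let $\bar\Lambda_n=|\mathcal P|^{-1}\sum_{A'\in\mathcal P}\Lambda_{A'}(t,t+n)$. At most $n_1$ values of $t$ satisfy $0<T-t\le n_1$, so (8) gives

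$$\mathbf Q(\Delta\le n_1,\ \bar\Lambda_\Delta\le\gamma L^{-6})\le n_1L^{-6}.$$

This is the change-of-measure argument of Lai (1998).

A uniformly chosen $A'$ contains a given set $B$ with probability at most $(m/K)^{|B|}$. Averaging over the post-change data of the unaffected streams, we get

$$\mathbf E_Q[\bar\Lambda_n\mid t,A,\text{ affected streams}]\le\sum_{B\subset A}\Big(\frac mK\Big)^{|B|}\prod_{k\in B}e^{S_{k,n}}=e^{Y_n(a)} .$$

Hence $\mathbf Q(\bar\Lambda_n>L^6e^{Y_n(a)})\le L^{-6}$ for each $n$. With $y=L-12\log L$, the two bounds combine to give

$$\mathbf Q(\Delta\le n_1,\ Y_\Delta(a)<y)\le2n_1L^{-6}. \tag{17}$$

*Case 1: $m\ge L^{1/8}$.* By (17), (13) and (7),

$$\mathbf E_Q\Delta\ge\mathbf E\min\{\tau(a,y),n_1\}-2n_1^2L^{-6}\ge\mathbf E\tau(a,y)-C .$$

Lemma 2, with $z=0$, $\ell_0=1$ and $r=12\log L$, together with Lemma 3 gives $\mathbf E\tau\le\mathbf E\tau(a,y)+C$. This completes the case.

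*Case 2: $m<L^{1/8}$.* Now $u>L^{7/8}$. We claim that $\hat A=\{k:W_{k,T}\ge a+u/2\}$ satisfies

$$\mathbf Q(\hat A\ne A)\le CL^{-3/2}. \tag{18}$$

Under $f_1$, the variable $Z$ has a finite moment generating function near zero. By Bernstein's inequality, outside an event of probability $2mn_1e^{-c(\log L)^2}$,

$$|S_{k,n}-nI|\le\sqrt n(\log L)^2\qquad\text{for all }k\in A,\ 1\le n\le n_1 .$$

Suppose that this holds, that $\Delta\le n_1$, and that $Y_\Delta(a)\ge y$. If $\Delta\ge4L^{3/2}/I$, then every $S_{k,\Delta}$ is at least $\Delta I/2\ge a+u$. Otherwise, the $S_{k,\Delta}$ differ from one another by at most $CL^{3/4}(\log L)^2=o(u)$, and the largest is at least $a+u-12\log L-1$. Since $W_{k,T}\ge S_{k,\Delta}$, both alternatives give $A\subset\hat A$. By (16) and (17), $\mathbf Q(A\not\subset\hat A)\le CL^{-3/2}$.

For the unaffected streams take $\theta=1-L^{-2}$. Log-convexity gives $\rho_\theta\le\rho^{2(1-\theta)}$, so $(1-\rho_\theta)^{-1}\le CL^2$. By (9) and the recursion for $H$,

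$$\mathbf E_Q[H_{k,t+n}\mid A]\le(1-\rho_\theta)^{-1}\qquad\text{for }k\notin A,\ n\ge0 .$$

Also $e^{\theta W_{k,n}}\le H_{k,n}$. The probability that $W_{k,t+n}\ge a+u/2$ for some $k\notin A$ and $1\le n\le n_1$ is therefore at most

$$CKn_1L^2e^{-\theta(a+u/2)}\le CmL^5e^{-u/2}\le CL^{-3/2}.$$

Together with (16), this proves (18).

Since $\log|\mathcal P|\ge ma$ and $a\le L^{3/2}$, Lemma 1 gives $mI\,\mathbf E_Q\Delta\ge L+ma-Cm$. By (13), $\mathbf E_Q\Delta\ge\mathbf E\tau-C$. □

### A.5 Proof of Corollary 1

By Theorem 2, it suffices to evaluate $\mathbf E\tau$. Part (a) follows from (13) and Lemma 4. In (b), $Y_0(a-1)=m\log(1+em/K)\ge m^2/K\ge L$. So $\tau(a-1,L)=0$, and Lemma 2 with $z=1$ and $r=0$ applies.

For (c), we use a consequence of the Berry–Esseen theorem. Consider a sum of $n$ nondegenerate i.i.d. variables with a finite third moment. It falls in any unit interval with probability $O(n^{-1/2})$. If $x$ is within $O(\sqrt n)$ of its mean and $B$ is a large enough constant, then for large $n$ it falls in $(x,x+B]$ with probability at least $cn^{-1/2}$.

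Let $n_*$ be the claimed expression without the remainder, and put $s=\sqrt{\log K}$ and $\lambda=\lambda_*$. Optimality of $\lambda$ gives $h_*\kappa'(\lambda)=\beta$ if $\lambda<1$, and $h_*\kappa'(1)\le\beta$ if $\lambda=1$. For $|n-n_*|\le s$ and $i=1,2$, write

$$\mathbf Eg(S_n-a)^i=e^{n\kappa(\lambda)-\lambda a}\,\tilde{\mathbf E}\big[e^{-\lambda(S_n-a)}g(S_n-a)^i\big],$$

where $\tilde{\mathbf E}$ is the expectation tilted by $\lambda$.

If $\lambda<1$, the tilted mean of $S_n-a$ is $O(s)$, and $e^{-\lambda z}g(z)^i$ decays exponentially in both directions. The tilted expectation is then of exact order $1/s$. If $\lambda=1$, the tilted mean is at most $Cs$, both functions are bounded, and $e^{-z}g(z)\ge\log2$ for $z\le0$. The tilted expectation is then bounded, and for $i=1$ it is bounded away from zero by the central limit theorem. In both cases,

$$\mathbf EY_n(a)\asymp Le^{\kappa(\lambda)(n-n_*)},\qquad\operatorname{Var}Y_n(a)\le C\,\mathbf EY_n(a).$$

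Doob's inequality for the submartingale $Y_n(a)$ gives $\mathbf P(\tau\le n)\le Ce^{-c(n_*-n)}$ for $n_*-s\le n\le n_*$. Chebyshev's inequality gives $\mathbf P(\tau>n)\le Ce^{-c(n-n_*)}$ for $n_*\le n\le n_*+s$.

Since $\kappa(\lambda)\ge\lambda I$, we have $n_*+s\le w$ for large $K$. By monotonicity, the remaining $n\le w$ contribute at most $Cwe^{-cs}=o(1)$ to $\mathbf E|\tau-n_*|$. Finally, $\mathbf E(\tau-w)^+\le C$ by (13) and (7). Hence $\mathbf E|\tau-n_*|=O(1)$. □

### A.6 Proof of Proposition 1

Here intermediate constants may depend on $\alpha$. Put

$$r=\Big\lfloor\frac{\log K}{4\log\log K}\Big\rfloor,\qquad b_0=r\log K,\qquad x=\log(K/\alpha),\qquad n_0=\lceil x/I\rceil .$$

A change of measure and the Berry–Esseen estimate above give $\mathbf P_\infty\{S_k(0,n_0)>x\}\ge ce^{-x}/\sqrt x$. Form $r$ disjoint groups of $\lfloor K/r\rfloor$ streams. In a block of $n_0$ time steps, every group contains a stream whose log-likelihood ratio exceeds $x$ with probability at least

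$$\{c/(r\sqrt x)\}^r\ge(\log K)^{-2r}\ge K^{-1/2}.$$

At the end of such a block, $R_n\ge r$ and the monitoring statistic exceeds $b_0$. Disjoint blocks are independent, so $b\le b_0$ would give $\mathbf E_\infty T_\alpha(b)\le n_0\sqrt K<K$. Hence $b>b_0$.

Now let only stream 1 change, at $t=0$. Put $n_1=\lfloor b_0/(4I)\rfloor$ and $i=\lfloor r/4\rfloor$. With probability tending to one, the following hold for all $n\le n_1$.

- $W_{1,n}<b_0/2$, by the strong law of large numbers.
- $W_{k,n}\le2\log K$ for all $k\ge2$, since this fails with probability at most $n_1/K$.
- $R_n\le i$. Indeed, $R_n>i$ requires at least $i-1$ unaffected streams with $p_{k,n}<\alpha i/K$. Their number is binomial with mean at most $\alpha i$, so this fails with probability at most $n_1e^{-ci}\to0$.

On these events the statistic stays below $b_0/2+2i\log K\le b_0$. Therefore $\mathbf E_0^{\{1\}}T_\alpha(b)\ge(1-o(1))n_1$, which is the required bound. □
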